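# A SHORT PROOF OF THE OVERLAP BOUND FOR THE REDUCED-SIZE TRANSPORTATION PROCEDURE

Claude

*Autonomous unpublished manuscript*

#### Abstract

The reduced-size procedure of Ernst and Ikeda retains primary sampling units (PSUs) in a survey redesign by solving a small transportation problem in place of a very large one. Their main theorem is a lower bound on its expected overlap when two PSUs per stratum are selected without replacement. This paper gives a short, self-contained proof. Each sample is listed in random order, and a table of joint probabilities for the two lists is filled greedily. The argument yields a stronger bound, in which each PSU and each pair of PSUs contributes its own term, and it extends to any fixed number of PSUs per stratum. The companion bounds and the two extreme examples of Ernst and Ikeda are also proved.

KEYWORDS: Maximal coupling; Sample redesign; Transportation problem.

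## 1. INTRODUCTION

When a survey is redesigned, money is saved by keeping as many sample PSUs as the new selection probabilities permit. Keyfitz (1951) found the best way to do this for one PSU per stratum and unchanged strata. Raj (1968) recast that case as a transportation problem, and Causey, Cox and Ernst (1985) did the same for general designs. Their problem can have $2^n$ rows for a stratum of $n$ PSUs.

For two PSUs per stratum, Ernst and Ikeda (1994, 1995) cut the number of rows to $\binom n2+n+1$ by remembering at most two of the initial sample PSUs. Their main theoretical result, Theorem 4.3 of the 1994 report, bounds the resulting expected overlap from below and so limits the loss from the reduction. The only earlier proof that I know of is in Appendix D of that report. It writes out a solution of the transportation problem by formulas and then verifies that the solution is feasible.

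The proof given here needs no such formulas. If two samples are written as lists, their overlap is at least the number of leading positions in which the lists agree. A greedy rule makes this agreement as likely as possible at every length simultaneously. If the lists are in random order, the agreement probabilities can be read off from the inclusion probabilities, and adding them gives the theorem.

The tools are not new. Lemma 3.1 is a finite case of the maximal agreement coupling of Völlering (2016, Theorem 1.2), and is closely related to the formula for transportation cost on an ultrametric space (Kloeckner 2015). It is proved here in a few lines. Greedy filling is classical for transportation problems (Hoffman 1963), and one form of it, the northwest corner rule, was applied to sample overlap by Mach, Reiss and Şchiopu-Kratina (2006). Fellegi (1966) approached the two-PSU overlap problem through ordered draws, and Charikar (2002) bounded transportation costs by passing to a random tree. The contribution of this paper is to reduce the Ernst–Ikeda theorem to the lemma by random listing, and to obtain the sharper bound that results.

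Section 2 reviews the procedure and the earlier proof. Section 3 presents the new argument. Section 4 deduces the four comparison theorems of Ernst and Ikeda, under their original numbers, and discusses examples. The whole proof of the main theorem consists of Section 3.1 and the two sentences following Theorem 4.3.

## 2. REVIEW OF THE REDUCED-SIZE PROCEDURE

We first fix notation. Label the PSUs of a new stratum $1,\dots,n$. As in the theorems of Ernst and Ikeda, the PSU definitions are the same in both designs. Let $I$ and $N$ be the random sets of labels in the initial and new samples. The distribution of $I$ is arbitrary. Unless otherwise stated, $N$ has exactly two elements. For $s\ne t$, put

$$
p_s=P(s\in I),\quad p_{st}=P(s,t\in I),\quad \pi_s=P(s\in N),\quad \pi_{st}=P(s,t\in N),
$$

and let $\mu_1=P(|I|=1)$ and $\mu_2=P(|I|\ge2)$. A *coupling* of two random objects is a joint distribution with their given marginal distributions.

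### 2.1 The Two Transportation Problems

The optimal procedure maximizes $E|I\cap N|$ over all couplings of $I$ and $N$. Denote the maximum by $\Omega_O$, and the value under independent selection by $\Omega_I$.

The reduced-size procedure starts from an ordering of the pairs of labels. Any ordering is allowed in this paper. If $|I|\ge2$, let $I^*$ be the first pair contained in $I$, and otherwise let $I^*=I$. Put

$$
q_s=P(s\in I^*),\qquad q_{st}=P(I^*=\{s,t\}).
$$

(Ernst and Ikeda write $p_i^*$ for $q_{st}$ when $\{s,t\}$ is the $i$-th pair.) Since $I^*\subset I$ and $|I^*|=\min\{|I|,2\}$,

$$
q_s\le p_s,\qquad q_{st}\le p_{st},\qquad \sum_s q_s=2\mu_2+\mu_1,\qquad \sum_{s<t}q_{st}=\mu_2. \tag{2.1}
$$

The new sample is drawn with conditional probabilities that depend on $I$ only through $I^*$. The expected overlap is therefore

$$
\sum_{A,B}c_{AB}\,P(I^*=A,\ N=B),\qquad\text{where } c_{AB}=E\bigl(|I\cap B|\bigm| I^*=A\bigr),
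$$

and $A,B$ run over the possible values of $I^*,N$. The procedure maximizes this sum over all couplings of $I^*$ and $N$. Denote the maximum by $\Omega_R$. Since $c_{AB}\ge|A\cap B|$,

$$
\Omega_R\ge E|I^*\cap N|\quad\text{for every coupling of } I^* \text{ and } N. \tag{2.2}
$$

### 2.2 The Earlier Proof

Ernst and Ikeda construct a coupling through seven formulas, their (D.2)–(D.8). They match a common fraction $\lambda'$ of the probability of each initial pair to the same new pair. They then spread part of each singleton's probability over the pairs containing it, in proportion to residual capacities, and complete the table with a normalized product. Both normalizations need a separate case for a zero denominator. Most of the proof, including (D.9)–(D.12), checks that no capacity is exceeded and that the margins are correct.

The construction below also begins by matching equal samples. However, it does not involve $\lambda'$, it needs no normalization, and by its definition it cannot exceed a capacity. One observation gives both its margins and its agreement probabilities.

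## 3. A LOWER BOUND FROM RANDOM LISTING

The case of two PSUs per stratum is treated in Section 3.1. Other sample sizes, which are not needed for the main theorem, are treated in Section 3.2.

### 3.1 The Bound for Two PSUs Per Stratum

**Lemma 3.1.** Any random vectors $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$ with values in $\{0,\dots,n\}^2$ have a coupling in which, for all $u$ and $s$,

$$
\begin{aligned}
P(X=Y=u)&=\min\{P(X=u),\,P(Y=u)\},\\
P(X_1=Y_1=s)&=\min\{P(X_1=s),\,P(Y_1=s)\}.
\end{aligned}
$$

*Proof:* Take an empty table in which row $u$ has capacity $P(X=u)$ and column $v$ has capacity $P(Y=v)$. Visit each cell $(u,v)$ once, entering the largest amount that its row and column still allow. Do this in three passes: first the cells with $u=v$, then the other cells with $u_1=v_1$, then the rest.

Every visited cell has a full row or a full column. Hence a rectangular block of visited cells has all its rows full or all its columns full. If no other cell of those rows and columns has been visited, the sum of the block is therefore the smaller of its total row capacity and its total column capacity.

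This applies to each diagonal cell after the first pass, and to each block $\{u_1=v_1=s\}$ after the second, giving the two equations. After the third pass it applies to the whole table, which thus has sum 1 and is a coupling. ∎

**Theorem 3.2.** If the new design selects two PSUs without replacement, then

$$
\Omega_R\ \ge\ \frac12\sum_s\min\{q_s,\pi_s\}+\sum_{s<t}\min\{q_{st},\pi_{st}\}. \tag{3.1}
$$

*Proof:* Pad $I^*$ with zeros to two entries, and let $X$ list them in an order decided by a fair coin. Let $Y$ list $N$ in the same way. For distinct nonzero $s,t$,

$$
P(X_1=s)=\frac{q_s}2,\quad P(Y_1=s)=\frac{\pi_s}2,\quad P(X=(s,t))=\frac{q_{st}}2,\quad P(Y=(s,t))=\frac{\pi_{st}}2 .
$$

Couple $X$ and $Y$ by Lemma 3.1. Their sets of nonzero entries form a coupling of $I^*$ and $N$. The entries of $Y$ are distinct and nonzero, so the overlap is at least 1 when $X_1=Y_1$ and is 2 when $X=Y$. By (2.2),

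$$
\Omega_R\ge P(X_1=Y_1)+P(X=Y)=\frac12\sum_s\min\{q_s,\pi_s\}+\frac12\sum_{s\ne t}\min\{q_{st},\pi_{st}\}.
$$

Each pair occurs twice in the last sum, which gives (3.1). ∎

### 3.2 The Bound for Other Designs

Suppose now that $N$ has exactly $m$ elements, and that $I^*$ is any subset of $I$ that is determined by $I$ and has at most $m$ elements. The definition of $\Omega_R$ and inequality (2.2) are unchanged. Put $q_T=P(T\subset I^*)$ and $\pi_T=P(T\subset N)$.

**Theorem 3.3.** Under these assumptions,

$$
\Omega_R\ \ge\ \sum_{k=1}^m\binom mk^{-1}\sum_{|T|=k}\min\{q_T,\pi_T\}.
$$

*Proof:* Pad $I^*$ with zeros to $m$ entries, and list it and $N$ in uniformly random orders, as $X$ and $Y$. Let $L(u,v)$ be the length of the longest common initial segment of $u$ and $v$. Fill the table as in Lemma 3.1, in decreasing order of $L$. When exactly the cells with $L\ge k$ have been visited, they form blocks in disjoint rows and columns, one for each initial segment of length $k$. The observation in that lemma gives the sum of each block. The case $k=0$ shows that the table is a coupling.

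A given ordering of a $k$-set $T$ of labels begins $X$ with probability $q_T(m-k)!/m!$, and begins $Y$ with probability $\pi_T(m-k)!/m!$. There are $k!$ such orderings, so

$$
P(L(X,Y)\ge k)=\binom mk^{-1}\sum_{|T|=k}\min\{q_T,\pi_T\}.
$$

Sum over $k=1,\dots,m$, and use $|I^*\cap N|\ge L(X,Y)$ and (2.2). ∎

## 4. COMPARISON OF REDUCED-SIZE, OPTIMAL AND INDEPENDENT SELECTION

Theorem 4.1 holds for any sample sizes and any $I^*$ determined by $I$. The rest of this section concerns new designs with two PSUs per stratum.

**Theorem 4.1.** $\Omega_I\le\Omega_R\le\Omega_O$.

*Proof:* Independent selection is among the rules over which $\Omega_R$ is the maximum, and each of those rules defines a coupling of $I$ and $N$. ∎

**Theorem 4.2.** $\Omega_O\le2\mu_2+\mu_1$.

*Proof:* Take expectations in $|I\cap N|\le\min\{|I|,2\}$. ∎

These two arguments are those of Ernst and Ikeda. To state their main theorem, let

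$$
\lambda=\min\Bigl\{1,\ \min_s\frac{\pi_s}{p_s},\ \min_{s<t}\frac{\pi_{st}}{p_{st}}\Bigr\},\qquad
\lambda'=\min\Bigl\{1,\ \min_s\frac{\pi_s}{p_s},\ \min_{s<t}\frac{\pi_{st}}{q_{st}}\Bigr\},
$$

where ratios with zero denominator are omitted.

**Theorem 4.3.** $\ \Omega_R\ \ge\ \lambda'(2\mu_2+\mu_1/2)\ \ge\ \lambda(2\mu_2+\mu_1/2)$.

*Proof:* By (2.1), we have $\min\{q_s,\pi_s\}\ge\lambda'q_s$, $\ \min\{q_{st},\pi_{st}\}\ge\lambda'q_{st}$, and $\lambda'\ge\lambda$. The right side of (3.1) is therefore at least

$$
\lambda'\Bigl(\frac{2\mu_2+\mu_1}{2}+\mu_2\Bigr)=\lambda'(2\mu_2+\mu_1/2).\qquad∎
$$

**Theorem 4.4.** $\ \Omega_O-\Omega_R\le2(1-\lambda')\mu_2+(1-\lambda'/2)\mu_1$, and the same holds with $\lambda$ in place of $\lambda'$.

*Proof:* Subtract the bounds of Theorem 4.3 from that of Theorem 4.2. ∎

A single small ratio lowers the entire bound of Theorem 4.3, but affects only its own term in (3.1). To illustrate, take the running example of Ernst and Ikeda. Three PSUs enter $I$ independently with probabilities $.6,.75,.7$. The new design has $\pi_{12}=.3$, $\pi_{13}=.2$, $\pi_{23}=.5$, and the pairs are ordered $\{2,3\},\{1,2\},\{1,3\}$. Table 1 gives the quantities needed.

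Table 1. Terms of (3.1) for the Three-PSU Example

| | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ |
|:--|:-:|:-:|:-:|:-:|:-:|:-:|
| $q$ | .285 | .750 | .700 | .135 | .105 | .525 |
| $\pi$ | .500 | .800 | .700 | .300 | .200 | .500 |
| Minimum | .285 | .750 | .700 | .135 | .105 | .500 |

Here (3.1) gives $\Omega_R\ge1.735/2+.74=1.6075$, against the exact value of $1.725$ that they report. Theorem 4.3, with $\lambda'=5/6$, gives about $1.360$, which is below $\Omega_I=1.39$.

Ernst and Ikeda also give two extreme examples, for which short proofs are supplied in the Appendix. In the first, four PSUs enter $I$ independently with probabilities $.5,.5,\varepsilon,\varepsilon$, where $0<\varepsilon\le.1$. The new design has $\pi_{12}=.5$, $\pi_{34}=.5-4\varepsilon$, and probability $\varepsilon$ for each other pair. Then $\lambda=\lambda'=1$ and

$$
.75\le2\mu_2+\mu_1/2\le\Omega_R\le\Omega_O\le.75+6\varepsilon. \tag{4.1}
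$$

Since $\mu_2\to1/4$ and $\mu_1\to1/2$ as $\varepsilon\to0$, neither coefficient in Theorem 4.3 can be increased.

In the second, $n$ PSUs enter $I$ independently with a fixed probability $c$, where $0<c<1$, and all new pairs are equally likely. Then $\Omega_I=2c$ and, whatever ordering of the pairs is used for each $n$,

$$
\lim_{n\to\infty}\Omega_O=2, \tag{4.2}
$$

$$
\lim_{n\to\infty}\Omega_R=2c. \tag{4.3}
$$

For small $c$ and large $n$, the reduction thus loses almost two PSUs.

## APPENDIX: PROOFS FOR THE EXTREME EXAMPLES

*Proof of (4.1).* Considering only PSUs 1 and 2 shows that $P(|I|\ge2)\ge1/4$ and $P(|I|\ge1)\ge3/4$. Hence

$$
2\mu_2+\mu_1/2=\tfrac32P(|I|\ge2)+\tfrac12P(|I|\ge1)\ge.75 .
$$

The middle inequalities are Theorems 4.3 and 4.1. For the last, take expectations in

$$
|I\cap N|\le\mathbf 1\{N\ne\{3,4\}\}+\mathbf 1\{1,2\in I\}+|I\cap\{3,4\}|.
$$

Under every coupling, the right side has mean $(.5+4\varepsilon)+.25+2\varepsilon$. ∎

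*Proof of (4.2).* Following Ernst and Ikeda, choose $N$ uniformly among the pairs having the largest intersection with $I$. By symmetry, $N$ is uniform over all pairs. The overlap is 2 whenever $|I|\ge2$, and the probability of this event tends to 1. ∎

*Proof of (4.3).* Fix $k\ge1$ and let $n\ge2k+2$. Search for $I^*$ by inspecting at most $2k$ PSUs, one at a time. The *current pair* is the first pair in the ordering with no member known to lie outside $I$. It exists because at least two PSUs remain uninspected. If both its members are known to lie in $I$, it equals $I^*$ and the search succeeds. Otherwise, inspect its smallest uninspected member.

Each inspection finds a member of $I$ with probability $c$, whatever the earlier results. Such a finding leaves the current pair unchanged, so two in succession bring success. The event $F$ that the search fails therefore has probability at most $(1-c^2)^k$.

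Let $K$ be the set of PSUs inspected under at least one sequence of results. This set is not random, and $|K|\le1+2+\dots+2^{2k-1}<4^k$. The set $I\cap K$ determines whether $F$ occurs, and determines $I^*$ when it does not. The reduced-size procedure draws $N$ using only $I^*$ and independent randomization. Hence, for $s\notin K$, the event $\{s\in I\}$ is independent of $\{s\in N\}\cap F^c$. It follows that

$$
\Omega_R\le2P(F)+\sum_{s\in K}\pi_s+c\sum_{s\notin K}\pi_s\le2(1-c^2)^k+\frac{2\cdot4^k}{n}+2c .
$$

Let $n\to\infty$ and then $k\to\infty$. Since $\Omega_R\ge\Omega_I=2c$, this proves (4.3). ∎
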